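\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ol}{\overline}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\title{Stabilization of small-amplitude shock waves in rods and gases with discontinuous energy densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\small\noindent
We construct global, exponentially decaying entropy solutions for boundary-damped, genuinely nonlinear elastic rods whose material parameters are of bounded variation. The variation may be arbitrarily large, any positive feedback gain is allowed, and the initial state need only be small in the supremum norm. Global existence also holds without damping. For positive gain, we obtain existence and decay for the full Euler equations of gas dynamics as well. There the initial entropy is an arbitrary function of bounded variation, and the initial velocity and pressure perturbation have bounded variation and sufficiently small amplitude. Uniqueness is not addressed.
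\end{abstract}

\section{Introduction}

The subject of this paper is the boundary stabilization of nonlinear waves, shocks included, in a medium with discontinuous material properties. Our basic model is the nonlinear port-Hamiltonian system
\begin{align} \label{eq:phs}
\partial_t x = \begin{pmatrix} 0 & 1 \\ 1 & 0 \end{pmatrix} \partial_\zeta \nabla_x \cH(\theta(\zeta),x),
\qquad
\cH(\theta,x) = \frac{p^2}{2\rho(\theta)} + W(\theta,q),
\end{align}
on an interval $[a,b]$. It describes the longitudinal motion of an elastic rod. The state $x=(p,q)$ consists of momentum and strain, the vector $\theta(\zeta)$ collects the material parameters, and $(v,\sigma) := \nabla_x \cH$ are velocity and stress. The rod is clamped at one end and damped at the other:
\begin{align} \label{eq:bc}
v(t,a) = 0, \qquad \sigma(t,b) = -\mu\, v(t,b), \qquad \mu \ge 0.
\end{align}
We assume genuine nonlinearity, meaning that $\partial_q^3 W(\theta,0)$ has a fixed strict sign.
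\smallskip

We prove that for every $\theta$ of bounded variation, each initial state $x_0$ that is small enough in $L^\infty$ gives rise to a global entropy solution with
\begin{align} \label{eq:main}
\norm{x(t)}_2 \le C \e^{-\omega t} \norm{x_0}_2, \qquad
\norm{x(t)}_\infty \le C \e^{-\omega t} \norm{x_0}_\infty^{2/3}
\end{align}
and $\Var(x(t)) \le C(1+1/t)$ (Theorem~\ref{thm:mech}). Here $\omega>0$ if $\mu>0$, and $\omega=0$ if $\mu=0$. The admissible size of $x_0$ depends on the medium and on $\mu$, but the number of jumps of $\theta$ and its total variation are unrestricted. For $\mu>0$ and small data of bounded variation, we prove \eqref{eq:main} also when the heat produced in shocks changes the medium (Theorem~\ref{thm:therm}). This covers the full $3\times3$ Euler equations with an arbitrary entropy profile of bounded variation. We further obtain global solutions of \eqref{eq:phs} on the line, for periodic media of arbitrary contrast and data that are small in $L^2\cap L^\infty$ (Corollary~\ref{cor:line}). All of these are existence statements; we do not prove uniqueness.
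\smallskip

For linear port-Hamiltonian systems, stabilization under a bounded variation hypothesis is due to Schmid~\cite{Sc}, following work of Cox and Zuazua~\cite{CoZu} on strings. Characterizations of linear stability have since been given in~\cite{TrWa,KuWa}. Nonlinear stabilization results such as~\cite{GrLi,CoBaAn} concern solutions without shocks. Shocks are admitted in~\cite{BaCoHa}, for scalar laws coupled at the boundary, and in~\cite{CEGGP}, which is closest to our setting. The latter treats homogeneous $2\times2$ systems with data of small variation and boundary conditions that contract a weighted sum of wave strengths. As for existence in strongly varying media, the results in bounded variation known to us hold on finite time intervals~\cite{Scho,TeYo} or restrict the variation of the medium or the reflections between its large jumps~\cite{AmCo,CoMa,Le}. Compensated compactness gives finite-energy solutions for isentropic flow in ducts~\cite{LeWe}, but without bounds on amplitude or variation.

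The obstacle is already visible for two layers. Let $R$ and $R_b$ be the reflection coefficients of the interface and the damper. A unit wave that hits the interface from the clamped side sends back waves of total strength
\[
|R| + \frac{(1-R^2)|R_b|}{1-|R R_b|},
\]
and this exceeds $1$ when $|R_b|(1+2|R|)>1$. In that case no weighted sum of wave strengths decreases at every reflection, although the energy decays. (Compare the gap between $H^2$ and $C^1$ stability found in~\cite{CoNg}.)

We therefore allow the variation to grow and show that the nonlinearity stops the growth at a finite level, which need not be small. The mechanism is the spreading of rarefactions. We borrow it from the theory of Glimm and Lax for homogeneous $2\times2$ systems~\cite{GlLa,BiCoMo}, together with the use of a conservation law between two characteristics. Our main observation is that spreading is needed only over a short distance $\ell$, and that the pairs of distinct scatterers within distance $\ell$ of each other have small total weight, however large $\Var(\theta)$ is. Decay then follows from a version with shocks of the sideways energy estimate of~\cite{CoZu,Sc}. The solutions are built by a variant of front tracking~\cite{Br}.
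\smallskip

We write $\norm{\cdot}_p$ for the $L^p$ norm in $\zeta$, $|Df|$ for the variation measure of $f$ on $(a,b)$, and $\Var(f)$ for its total mass. The supremum of $|Df|(I)$ over open intervals $I\subset(a,b)$ of length at most $\tau$ is denoted by $\Var^\tau(f)$. For a step function $f$ we set
\[
\osc_k(f;J) := \sup \sum_{l=1}^k |f(\tilde t_l)-f(t_l)|,
\]
where the $[t_l,\tilde t_l]\subset J$ are non-overlapping intervals whose endpoints are continuity points of $f$. Note that $\osc_{2k}\le 2\osc_k$.

\section{Some technical preliminaries}

Throughout, $\Theta\subset\R^D$ is compact and convex. The real functions $\rho$ and $\alpha$ are smooth near $\Theta$, the function $W$ is smooth near $\Theta\times\{0\}$, and for all $\theta$ near $\Theta$
\begin{align} \label{eq:hyp}
\rho(\theta)>0, \quad W(\theta,0)=\partial_qW(\theta,0)=0, \quad \partial_q^2W(\theta,0)>0, \quad \partial_q^3W(\theta,0)\ne0.
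\end{align}
All states $(\theta,x)$ will lie in a small neighbourhood of $\Theta\times\{0\}$, where $\cH$ is uniformly convex in $x$ and comparable to $|x|^2$. In the \emph{mechanical model}, $\theta=\theta_0(\zeta)$ is given and
\begin{align} \label{eq:M}
\partial_t p=\partial_\zeta\sigma, \qquad \partial_t q=\partial_\zeta v, \qquad \partial_t\cH\le\partial_\zeta(\sigma v).
\end{align}
In the \emph{thermal model}, the last component $Q$ of $\theta$ is an additional unknown that measures the entropy. The other components do not depend on $t$, the density $\rho$ does not depend on $Q$, and $\alpha(\theta)$ is the stress-free strain:
\begin{align} \label{eq:T}
\partial_t p=\partial_\zeta\sigma, \quad \partial_t (q+\alpha(\theta))=\partial_\zeta v, \quad \partial_t(\cH+Q)=\partial_\zeta(\sigma v), \quad \partial_tQ\ge0.
\end{align}
Solutions of \eqref{eq:M} are obtained from \eqref{eq:T} by taking $\alpha=0$ and appending to $\theta$ a component $Q$ on which nothing depends. So we carry out the construction for \eqref{eq:T}.

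An \emph{entropy solution} of either model is a bounded distributional solution that is continuous in $t\ge0$ with values in $L^1$, has bounded variation on $(t_1,t_2)\times(a,b)$ whenever $0<t_1<t_2$, and whose traces satisfy \eqref{eq:bc}. The conditions \eqref{eq:bc} amount to testing the first two equations with pairs $(\varphi_1,\varphi_2)$ such that $\varphi_1(t,a)=0$ and $\varphi_2(t,b)=\mu\varphi_1(t,b)$. They are therefore preserved under bounded $L^1$ limits. We have $|\sigma v|\le c_1\cH$ for some $c_1$, so integration over a trapezoid gives
\begin{align} \label{eq:fsp}
\int_J \cH|_{t} \d\zeta \le \int_{\operatorname{dist}(\zeta,J)\le c_1t} \cH|_{0} \d\zeta
\end{align}
for intervals $J\subset[a,b]$. In the same way, the energy $E(t):=\int_a^b\cH|_t\d\zeta$ is nonincreasing.

The sound speed and the Riemann invariants $u=(u^+,u^-)$ are
\[
c:=\big(\partial_q^2W/\rho\big)^{1/2}, \qquad \phi:=\int_0^q c(\theta,y)\d y, \qquad u^\pm:=\tfrac12(\phi\mp v).
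\]
We use $U=(\theta,u)$ as coordinates and regard $c$ as a function of $\theta$ and $\phi=u^++u^-$. Changing the signs of $x$ and $\alpha$ if necessary, we may assume $\partial_q^3W>0$, and hence $\partial_\phi c>0$. Changing the unit of time, we may assume $c\ge2$ at $x=0$. All wave speeds below then lie in a fixed interval $[1,\ol c]$. The co-energy $\cH^*:=pv+q\sigma-\cH$ is comparable to $|u|^2$ and satisfies $|pq|\le\cH^*$. For smooth solutions with constant $\theta$ one has
\begin{align} \label{eq:coenergy}
\partial_\zeta\cH^*=\partial_t(pq).
\end{align}

A discontinuity moving to the right or left is called a \emph{$+$front} or \emph{$-$front}, and $[f]$ denotes the value of $f$ behind it minus the value ahead of it. For a $\pm$front we put
\[
s:=[u^\pm], \qquad r:=[u^\mp], \qquad h:=[Q].
\]
A stationary discontinuity at $\zeta\in(a,b)$ is an \emph{interior node}. Its incoming values $\iota$ and its jump $j=(j^+,j^-)$ are
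\[
\iota:=\big(u^+(\zeta-),u^-(\zeta+)\big), \qquad j:=\big(u^+(\zeta+),u^-(\zeta-)\big)-\iota.
\]
The endpoints are nodes, too. At $a$ we put $\iota:=u^-$ and $j=j^+:=u^+$. At $b$ we put $\iota:=u^+$ and $j=j^-:=u^-$.

\begin{lm} \label{lm:jumps}
\begin{itemize}
\item[(i)] There are smooth functions $g_1,g_2,\lambda$ of $(U,s)$, with $g_2\ge 1/C$ and $\lambda=c+\frac12\partial_\phi c\,s+O(s^2)$, such that a $\pm$front with state $U$ ahead, velocity $\pm\lambda$, $r=s^3g_1$ and $h=s^3g_2$ satisfies the three equations in \eqref{eq:T}. For such a front, $|[\cH^*]\pm\lambda[pq]|\le C|s|^3$.
\item[(ii)] At an interior node with adjacent parameters $\theta_\pm$, continuity of $(v,\sigma)$ is equivalent to $j=G(\theta_-,\theta_+,\iota)$ for a smooth function $G$ that vanishes at $\iota=0$. It has Lipschitz constant at most $C|\theta_+-\theta_-|$ with respect to $\iota$ and to common shifts of $\theta_\pm$. At $a$ and $b$, \eqref{eq:bc} is equivalent to $j=G(\theta,\iota)$ with smooth functions $G$ that vanish at $\iota=0$.
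\end{itemize}
\end{lm}

\begin{proof}
(i) The system has characteristic speeds $0,\pm c$, and $u^\mp$ and $Q$ are constant on the rarefaction curves for $\pm c$. By Lax's theorem (see \cite{Br}, Chapter~5), the Hugoniot curves are smooth, have second-order contact with the rarefaction curves, and have speed equal to the mean characteristic speed up to $O(s^2)$. The jump conditions imply $[W+Q]=\bar\sigma[q+\alpha]$, where $\bar\sigma$ is the mean of the two stresses. The error formula for the trapezoidal rule then gives $g_2=\partial_q^3W/(12c^3)>0$ at $x=0$, $s=0$. Finally, \eqref{eq:coenergy} gives $\mathrm{d}\cH^*=\mp c\d(pq)$ along a rarefaction curve. Together with the expansion of $\lambda$ this proves the last assertion.

(ii) To first order, $v=u^--u^+$ and $\sigma=Z(u^++u^-)$ with $Z=\rho c>0$. The linearized equations for $j$ have determinant $\pm(Z_-+Z_+)$ at an interior node, $\pm1$ at $a$, and $\pm(Z+\mu)$ at $b$. So the implicit function theorem applies, uniformly in $\theta_\pm$. The Lipschitz bounds follow because $G=0$ for $\theta_-=\theta_+$.
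\end{proof}

With a medium $\theta_0\in BV([a,b],\Theta)$ we associate the measure $\beta$ on $\R$ obtained from $|D\theta_0|$ by adding unit masses at $a$ and $b$. We also define
\[
\chi_{\theta_0}(\ell):=\sup_{|I|=\ell}\ \min_{\zeta}\ \beta(I\setminus\{\zeta\}) \qquad (0<\ell\le1),
\]
where $I$ runs through closed intervals. Every point has punctured neighbourhoods of arbitrarily small measure. By compactness, $\chi_{\theta_0}(\ell)\to0$ as $\ell\to0$. This fact will replace smallness of the variation, first of all through the following lemma.

\begin{lm} \label{lm:delay}
Let $C_0,B_0,\ell>0$. Let finitely many distinct points $\zeta_i$ carry weights $\beta_i\ge0$ with
\[
\sum_i\beta_i\le B_0, \qquad \sum_{0<|\zeta_i-\zeta_{i'}|\le\ell}\beta_i\beta_{i'}\le\frac1{8C_0^2}.
\]
Let $t_*\le9$, and let $f_i\ge0$ be bounded functions on $(-\infty,t_*]$ that vanish for $t<0$ and satisfy
\[
f_i(t)\le A+C_0\sum_{i'\ne i}\beta_{i'}f_{i'}\big(t-|\zeta_i-\zeta_{i'}|/\ol c\big).
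\]
Then $\sum_i\beta_if_i\le C_1A$, where $C_1$ depends only on $C_0,B_0,\ell,\ol c$.
\end{lm}

\begin{proof}
Choose $\Lambda>0$ with $C_0^2B_0^2\e^{-2\Lambda\ell/\ol c}\le1/8$, and put $F_i:=\sup_t\e^{-\Lambda t}f_i(t)$. Then $F\le A+\mathcal KF$, where $\mathcal K$ is the operator on $\ell^2(\beta)$ whose kernel is $C_0\e^{-\Lambda|\zeta_i-\zeta_{i'}|/\ol c}$ off the diagonal and zero on it. Its squared Hilbert--Schmidt norm is at most $1/8+1/8$. Hence $\norm{F}_{\ell^2(\beta)}\le2AB_0^{1/2}$, and $C_1=2B_0\e^{9\Lambda}$ will do.
\end{proof}

\section{Stability results}

Most of this section concerns a single time step, whose outcome is Lemma~\ref{lm:step}. Fix $\mu\ge0$, a number $B$, and a nondecreasing function $\chi\ge0$ with $\chi(0+)=0$. We consider an interval with $b-a\ge1$, a medium $\theta_0\in BV([a,b],\Theta)$ and data $u_0\ne0$ such that
\begin{align} \label{eq:standing}
\sup_{|I|=1}\beta(I)\le B, \qquad \chi_{\theta_0}\le\chi+\eta, \qquad \norm{u_0}_\infty\le\delta, \qquad \Var^1(u_0)\le V,
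\end{align}
where $V\ge1$. We abbreviate
\[
\eps:=\delta V^3, \qquad N_k:=\min\{k\delta,V\}, \qquad \cE:=\sup_{|I|=1}\int_{I\cap[a,b]}|u_0|^2\d\zeta.
\]
The numbers $\eta$ and $\eps$ will be small, while $V$ may be large. Constants $C$ depend only on $\Theta,\rho,\alpha,W,\mu,B,\chi$. We construct piecewise constant approximate solutions $U=(\theta,u)$ for $0\le t\le9$, indexed by a large integer $n$ that we suppress. The symbol $o(1)$ refers to $n\to\infty$ with all other parameters fixed. It is uniform in the points and times involved.

\paragraph{The initial approximation.}
Put $\nu:=n^{-2}$. The points $\zeta_i:=a+i(b-a)/n$, $0\le i\le n$, are the \emph{primary nodes}. The \emph{weight} $\beta_i$ is the $\beta$-measure of the left-open, right-closed interval of length $(b-a)/n$ centred at $\zeta_i$. On $(\zeta_{i-1},\zeta_i)$, let $\theta^0$ be the right limit of $\theta_0$ at the midpoint. Thus $\theta^0$ jumps by at most $\beta_i$ at $\zeta_i$. For $0<\ell\le1/3$ set
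\[
\Gamma(\zeta):=\sum_{0<|\zeta_i-\zeta|\le\ell}\beta_i.
\]
For large $n$, the primary nodes in an interval of length $2\ell$, with one exception, have total weight at most $\chi(3\ell)+\eta$. In a pair of distinct nodes at least one is not exceptional. Covering by intervals of length $2\ell$ that overlap by half, we get
\begin{align} \label{eq:pairs}
\sum_{\zeta_i\in J}\beta_i\Gamma(\zeta_i)\le C(1+|J|)\big(\chi(3\ell)+\eta\big)
\end{align}
for every interval $J$.

Sample $u_0$ in the same way and round its components to $\nu\mathbb Z$. Then split each jump into steps $\pm\nu$ of a single component, placed at distinct nearby points that are not nodes. The resulting $u^0$ satisfies $|u^0|\le2\delta$ and $\Var^1(u^0)\le CV$, and it tends to $u_0$ in $L^2$. Each step of $u^\pm$ is a $\pm$front with $|s|=\nu$ and $r=h=0$.

\paragraph{The evolution.}
The quantities $r,h$ of a front and $j^\pm$ of a node have \emph{targets}, namely the values $s^3g_1$, $s^3g_2$, $G^\pm$ from Lemma~\ref{lm:jumps}. The difference between such a quantity and its target is a \emph{defect}. Its \emph{tolerance} is $\sqrt\nu$ for $h$ and $\nu$ otherwise. There are two kinds of \emph{events}.

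\begin{itemize}
\item \emph{Collisions.} Two fronts of the same family merge, and their jumps are added. A front crosses a front of the other family or an interior node, and both keep their jumps of $U$. A front that reaches $a$ or $b$ disappears.
\item \emph{Emissions.} If a defect exceeds its tolerance in modulus, the quantity concerned is moved towards its target by exactly the tolerance. This is done by changing $u^\mp$ or $Q$ directly behind the $\pm$front, or the outgoing value of $u^\pm$ directly next to the node. A change of $u^+$ or $u^-$ is separated from the old state by a new front of that family, with $|s|=\nu$ and $r=h=0$. A change of $Q$ is separated from the old state by a new \emph{secondary node}, with $j=0$ and weight $\sqrt\nu$.
\end{itemize}

Between events each $\pm$front has a constant velocity within $\nu^2$ of $\pm\lambda(U,s)$. These velocities are chosen anew after each event, generically, so that collisions involve two objects and occur one at a time. At time $0$ and after each collision we perform emissions one after another, each before a further collision can occur, until all defects are within tolerance. This takes finitely many emissions, since emissions change no existing target and new fronts have defects $O(\nu^3)$. We call such a period a \emph{pause}, and we make the pauses so short that their total length is at most $\nu$.

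Initial and emitted fronts are called \emph{elementary}. The \emph{mass} $m$ of a front is $\nu$ times the number of elementary fronts merged in it, so that $|s|\le m$. An elementary front never changes direction. Hence it collides at most once with any other elementary front or node.

\paragraph{Characteristics.}
Between consecutive events, the fronts and nodes cut the strip into trapezoids and triangles. In such a cell, with sound speed $c$, consider the velocity field that is affine in $\zeta$ and has the following values on the two sides. The value is $\min\{c,\lambda\}$ on a left side that is a $+$front of speed $\lambda$. It is $\max\{c,\lambda\}$ on a right side of this kind. On any other side it is $c$. The trajectories are called \emph{$+$characteristics}, and we write them as graphs $t=\gamma(\zeta)$. The $-$characteristics are defined symmetrically, and every statement about one family has a mirror image for the other.

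\begin{lm} \label{lm:char}
From each point not on a $+$front there issues a unique backward $+$characteristic. It never meets a $+$front, crosses $-$fronts and nodes transversally, and ends at $t=0$ or $\zeta=a$. Distinct $+$characteristics do not meet.
\end{lm}

\begin{proof}
In a cell whose lower edge has positive length, the field is Lipschitz away from a possible upper vertex. By the choice of its boundary values, a backward trajectory cannot reach a side that is a $+$front.

Now consider a triangle with lower vertex at the origin. No event has two outgoing $+$fronts, so its left side is a $-$front or a node. The field is an affine function $A(y)$ of $y=\zeta/t$. The difference $A(y)-y$ is positive on the left side and nonnegative on the right side. Since $t\dot y=A(y)-y$, a backward trajectory leaves through the left side at a positive time.

The field is at least $1$, while $-$fronts and nodes have nonpositive velocity. So trajectories continue across them uniquely and injectively.
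\end{proof}

We disregard the finitely many characteristics that pass through an event. If $\gamma$ is a $+$characteristic from $P$ to a later point $P'$, then
\begin{align} \label{eq:transport}
u^+(P')-u^+(P)=\sum_i j_i^+(\gamma(\zeta_i))+R(\gamma).
\end{align}
The sum runs over the primary nodes crossed, and $R(\gamma)$ is the sum of the jumps of $u^+$ at the $-$fronts and secondary nodes crossed.

A \emph{cone} is a set $\{(t,\zeta)\in[0,9]\times[a,b]: |\zeta-\zeta^*|\le3+\ol c(9-t)\}$. It contains the past of every front, node and characteristic that meets it. Our first estimate allows amplitude and variation to grow by a large factor.

\begin{lm} \label{lm:apriori}
There are constants $K_0,\eta_0,\eps_0>0$ such that for $\eta\le\eta_0$, $\eps\le\eps_0$ and large $n$, the construction reaches $t=9$ after finitely many events, and the following holds in every cone.
\begin{itemize}
\item[(i)] $|u|\le K_0\delta$ and $|\theta-\theta^0|\le\delta$. The elementary fronts born in the cone have total mass $M\le K_0V$.
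\item[(ii)] Every front satisfies $|r|+|h|\le Cm\min\{m,\delta\}^2$ and $s\ge-C\sqrt\nu$. At an interior node, $|j|$ is at most $C\delta$ times the weight.
\item[(iii)] The secondary nodes have total weight at most $C\delta V^2$. The total mass emitted by fronts and secondary nodes is at most $C\eps$.
\end{itemize}
\end{lm}

\begin{proof}
We use induction over the events. The new state in a crossing has the form $U_{\rm left}+U_{\rm right}-U_{\rm middle}$, and an emission changes a state by at most $\sqrt\nu$. So if (i) holds before an event, then it holds with four times the bounds until the following event. We recover (i) from these weaker bounds. In this proof $C$ is independent of $K_0$, whereas $C'$ may depend on it.

As a first step, we prove the upper bounds in (ii). The quantities $r,h$ vanish at birth and add when fronts merge. Otherwise they only move, without overshooting, towards targets of size at most $C|s|^3\le C'm\min\{m,\delta\}^2$. This function of $m$ is superadditive, so the bound persists. Summing over the fronts that pass a given point gives $|\theta-\theta^0|\le C'\delta^2V\le\delta$ for small $\eps_0$. By the same reasoning, an interior node of weight $w$ satisfies
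\begin{align} \label{eq:jbound}
|j(t)|\le Cw\sup_{t'\le t}|\iota(t')|.
\end{align}
At an endpoint, $|j|\le2\delta$ initially, and $j$ changes by $r$ when a front arrives. So \eqref{eq:jbound} holds there with the additional term $C\delta+C'\delta^2V$.

As a second step, we prove (iii). An emission lowers the modulus of a defect by the mass or weight emitted. It therefore suffices to add up the increases of the defects. A front is born with defects $O(\nu^3)$. When fronts of masses $m,m'$ collide, their defects increase in total by at most $C'\delta mm'$. Indeed, the state ahead of either front changes by at most a constant times the mass of the other, and for $g=g_1,g_2$
\[
\big|(s+s')^3g(U,s+s')-s^3g(U,s)-s'^3g(U,s')\big|\le C|ss'|(|s|+|s'|).
\]
Crossing a node of weight $w$ adds at most $C'\delta^2mw$. Hence the total $S$ of the masses and weights emitted by fronts satisfies
\[
S\le C\nu^2M+C'\delta M^2+C'\delta^2M(1+S),
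\]
which gives $S\le C'\delta V^2$. A node of weight $w$ starts with defects at most $Cw$ and gains at most $Cwm$ when a front of mass $m$ arrives. So the secondary nodes emit at most $CS(1+M)\le C'\eps$. This proves (iii). It also follows that
\begin{align} \label{eq:R}
|R(\gamma)|\le C'(\delta^2M+\delta S)\le C'\eps\delta.
\end{align}

As a third step, we recover (i). Let $f_i(t)$ be $1$ plus the mass that has arrived at $\zeta_i$ within the cone by time $t\ge0$. By then this node has emitted at most $C\beta_if_i(t)$ within the cone, and what it emits never returns to it. Thus the $f_i$ satisfy the inequality of Lemma~\ref{lm:delay} with $A=CV+C'\eps$ and $C_0=C$. Next, let $f_i(t)$ be the supremum of $|\iota_i|$ within the cone up to time $t$. Follow the incoming characteristics backwards and use \eqref{eq:transport}, \eqref{eq:jbound} and \eqref{eq:R}. This gives the same inequality with $A=C\delta+C'\eps\delta$.

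By \eqref{eq:pairs}, Lemma~\ref{lm:delay} applies for a suitable $\ell$ and $\eta_0$, both independent of $K_0$. Adding up the emitted masses, and using \eqref{eq:transport} at an arbitrary point, we obtain
\[
M\le C_2(V+C'\eps), \qquad |u|\le C_2(1+C'\eps)\delta,
\]
with $C_2$ independent of $K_0$. We take $K_0:=2C_2$ and then $\eps_0$ with $C'\eps_0\le1$. This closes the induction. Finitely many cones cover the strip, so (i) and (iii) bound the number of emissions, and hence the number of collisions.

It remains to show $s\ge-L\sqrt\nu$ for a suitable constant $L$. Only mergers change $s$. Suppose two fronts that satisfy the bound merge, with $s+s'<0$. Then $|s|,|s'|\le L\sqrt\nu$, and their defects are within tolerance. The rear front is the faster one, so the expansion of $\lambda$ gives
\[
0<\tfrac12\partial_\phi c\,(s+s')+C(\sqrt\nu+L^2\nu).
\]
This implies $s+s'\ge-L\sqrt\nu$ if first $L$ and then $n$ is taken large.
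\end{proof}

From now on $\eta\le\eta_0$ and $\eps\le\eps_0$. By Lemma~\ref{lm:apriori}, on vertical lines we have
\begin{align} \label{eq:vertical}
\osc_k\big(u(\cdot,\zeta\pm);[0,9]\big)\le CN_k, \qquad \sum(|r|+|h|)\le C\delta^2V\le C\eps\delta,
\end{align}
where the sum runs over the fronts that meet the line. On horizontal lines we have
\begin{align} \label{eq:horizontal}
\Var^1(u(t))\le CV, \qquad \|\theta(t)-\theta^0\|_\infty+\Var^1(\theta(t)-\theta^0)\le C\delta V^2.
\end{align}
Moreover, $t\mapsto U(t)\in L^1$ is Lipschitz, uniformly in $n$. We turn to consistency and to the energy estimates.

\begin{lm} \label{lm:energy}
\begin{itemize}
\item[(i)] The relations \eqref{eq:T} hold up to measures of total variation $o(1)$, and \eqref{eq:bc} holds up to $o(1)$ in $L^1(0,9)$. Along $+$characteristics, $\int|\gamma'-1/c|\d\zeta=o(1)$.
\item[(ii)] For every $\zeta$, one has $\int_2^8|u(t,\zeta\pm)|^2\d t\le C\cE+o(1)$.
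\item[(iii)] If $\mu>0$ and $b-a=1$, then $E(7)\le C\big(E(0)-E(7)\big)+o(1)$.
\end{itemize}
\end{lm}

\begin{proof}
(i) Outside the pauses, the defects of a front are at most $C\min\{\sqrt\nu,m^3\}\le C\nu^{1/3}m$. There are $O(\nu^{-1/2})$ nodes, each with defects at most $\nu$. So the sum of the moduli of all defects is $o(1)$. During the pauses it is bounded independently of $n$. Its time integral is therefore $o(1)$. The errors in the jump and boundary conditions are bounded by constant multiples of the defects, plus $C\nu^2m$ for each front. This proves the claims on the three equations and on \eqref{eq:bc}.

Let $\cD$ be the measure on the fronts with density $|s|^3$ with respect to time. Fronts with $s<0$ have $|s|^3\le C\nu m$. Since $g_2\ge1/C$, we obtain, up to measures of total variation $o(1)$,
\begin{align} \label{eq:diss}
\partial_tQ\ge\cD/C, \qquad \partial_t\cH-\partial_\zeta(\sigma v)\le-\cD/C.
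\end{align}
Outside the pauses, $s\ge-C\sqrt\nu$ and the expansion of $\lambda$ show that the speed of a front lies between $c_{\rm ahead}-C\sqrt\nu$ and $c_{\rm behind}+C\sqrt\nu$. So the field defining the characteristics differs from $c$ by at most $C\sqrt\nu$ there. This completes the proof of (i).

(ii) Let $1\le t_1<t_2\le8$ and $|\zeta'-\zeta|\le1$. For $\xi$ between $\zeta$ and $\zeta'$ consider the sideways energy
\[
F(\xi):=\int_{t_1-|\xi-\zeta|}^{t_2+|\xi-\zeta|}\cH^*(t,\xi)\d t.
\]
By Lemma~\ref{lm:jumps}(i), away from the nodes \eqref{eq:coenergy} holds up to a measure bounded by $C\cD$ and a measure of total variation $o(1)$. Since $|pq|\le\cH^*$, the function $F$ is nondecreasing in $|\xi-\zeta|$ between nodes, up to these errors. As a function of $(\theta,v,\sigma)$, the co-energy satisfies $|\partial_\theta\cH^*|\le C\cH^*$. So at a node of weight $w$, the function $F$ changes by a factor of at most $1+Cw$, up to a constant times the time integral of the defects. The product of these factors is bounded. Hence
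\begin{align} \label{eq:sideways}
\int_{t_1}^{t_2}|u(t,\zeta\pm)|^2\d t\le C\int_{t_1-1}^{t_2+1}|u(t,\zeta')|^2\d t+C\cD(\Omega)+o(1),
\end{align}
where $\Omega=[t_1-1,t_2+1]\times[\zeta-1,\zeta+1]$. Integrating \eqref{eq:diss} over trapezoids, as for \eqref{eq:fsp}, bounds both $\cD(\Omega)$ and $\iint_\Omega|u|^2$ by $C\cE+o(1)$. Averaging \eqref{eq:sideways} over $\zeta'$ proves (ii).

(iii) By \eqref{eq:diss} and the boundary conditions, $E(7)\le E(t)+o(1)$ for $t\le7$, and
\[
\cD([0,7]\times[a,b])+\int_0^7|u(t,b-)|^2\d t\le C\big(E(0)-E(7)\big)+o(1).
\]
Now take $\zeta'=b$ and $[t_1,t_2]=[1,6]$ in \eqref{eq:sideways}, and integrate over $\zeta$.
\end{proof}

The next lemma controls the increments of the two terms on the right of \eqref{eq:transport}.

\begin{lm} \label{lm:incr}
\begin{itemize}
\item[(i)] Let $J=[t_1,t_2]\subset[1,9]$ and $J'=[t_1-1,t_2]$. At every primary node,
\begin{align*}
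\sup_J|j_i| &\le C\beta_i\big(\sup_{J'}|\iota_i|+\eps\delta\big)+C\nu, \\
\osc_k(j_i;J) &\le C\beta_i\big(\osc_k(\iota_i;J')+\eps\delta\big)+Ck\nu.
\end{align*}
\item[(ii)] Let $\gamma_l,\tilde\gamma_l$, $1\le l\le k$, be $+$characteristics in a cone that bound $k$ non-overlapping strips. Suppose they start on a common vertical line and end on a common vertical or horizontal line. Then $\sum_l|R(\tilde\gamma_l)-R(\gamma_l)|\le C\eps N_k$.
\end{itemize}
\end{lm}

\begin{proof}
(i) Write $j_i$ as target plus defect. The target obeys both bounds, by Lemma~\ref{lm:jumps}(ii) and \eqref{eq:vertical}. On $J$, a defect of this node exceeds $\nu$ only in a pause started by the arrival of a front at the node at a time in $J'$. In that pause it begins with modulus at most $\nu+C\beta_i(|[\iota_i]|+|r|+|h|)$ and moves monotonically towards $0$. This gives the first bound. The endpoints of $k$ intervals lie in at most $2k$ pauses, and the corresponding jumps $|[\iota_i]|$ add up to at most $\osc_{2k}(\iota_i;J')$. This gives the second bound.

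(ii) By \eqref{eq:R}, the sum is at most $C\eps k\delta$. For a bound independent of $k$, consider the jump of $u^+$ carried by a $-$front or a secondary node. It is zero at birth and additive in mergers. Otherwise it changes only when a $+$front is emitted, and then by $\nu$. Balancing these jumps over the strips, we can bound the sum by the mass that fronts and secondary nodes emit in the cone, plus the moduli of the jumps they carry across the two lines. By Lemma~\ref{lm:apriori} this is at most $C\eps$.
\end{proof}

We come to the central estimate. It says that the wave arriving at a point has been smoothed by the nonlinearity, except for what was scattered into it on the last stretch of length $\ell$. It is essential that $\Gamma(\zeta)$ does not count a node at $\zeta$ itself.

\begin{lm} \label{lm:spread}
Let $0<\ell\le1/3$. Let $f=u^+(\cdot,\zeta-)$ with $\zeta\in(a,b]$, or $f=u^-(\cdot,\zeta+)$ with $\zeta\in[a,b)$. Then for every $k$,
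\begin{align}
\osc_k(f;[3,7]) &\le C/\ell+C\big(\Gamma(\zeta)+\eps\big)V+o(1), \label{eq:spread1}\\
\sup_{[3,7]}|f| &\le C\cE^{1/3}/\ell+C\big(\Gamma(\zeta)+\eps\big)\delta+o(1), \label{eq:spread2}
\end{align}
where $C$ is independent of $k$ and $\ell$.
\end{lm}

\begin{proof}
By symmetry we consider $u^+$. We claim that for non-overlapping intervals $[t_l,\tilde t_l]\subset[2,8]$,
\begin{align} \label{eq:oleinik}
\sum_{l=1}^k\big(f(t_l)-f(\tilde t_l)\big)_+\le\frac C\ell\sum_{l=1}^k(\tilde t_l-t_l)+C\big(\Gamma(\zeta)+\eps\big)N_k+o(1).
\end{align}
If $\zeta-\ell\le a$, then $\Gamma(\zeta)\ge1$ and the claim follows from \eqref{eq:vertical}. Otherwise let $\gamma_l,\tilde\gamma_l$ be the backward characteristics from $(t_l,\zeta-)$ and $(\tilde t_l,\zeta-)$. Over the interval $Z:=(\zeta-\ell,\zeta)$ they stay in $1\le t\le8$. For $\xi\in Z$ and any quantity $g$, put
\[
\Delta_lg(\xi):=g(\tilde\gamma_l(\xi),\xi)-g(\gamma_l(\xi),\xi), \qquad
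w_l:=\tilde\gamma_l-\gamma_l\ge0.
\]
We collect error terms in $e_l:=\int_Z(\delta|\Delta_lu|+|\Delta_lQ|)\d\xi$. By \eqref{eq:vertical},
\begin{align} \label{eq:el}
\sum_le_l\le C\ell\eps N_k.
\end{align}

As a first step, we compute how the strips widen. Let $c_0(\xi)$ and $-\kappa(\xi)$ be the values of $c$ and $\partial_\phi(1/c)$ at $(\theta^0(\xi),0)$. Both $c_0$ and $\kappa$ lie between $1/C$ and $C$ and have variation at most $C$ on $Z$. Taylor expansion and Lemma~\ref{lm:energy}(i) give
\begin{align} \label{eq:width}
w_l'=-\kappa\,(\Delta_lu^++\Delta_lu^-),
\end{align}
up to an error of $L^1(Z)$ norm at most $Ce_l+o(1)$. In particular,
\[
\delta\sup_Z w_l\le\delta(\tilde t_l-t_l)+Ce_l+o(1).
\]

As a second step, we show that the opposite family contributes little to \eqref{eq:width}. Let $Y_l(\xi):=\int_{\gamma_l(\xi)}^{\tilde\gamma_l(\xi)}v(t,\xi)\d t$, so that $|Y_l|\le C\delta w_l$. By the second equation in \eqref{eq:T},
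\[
Y_l'=\Delta_l\big(v/c+q+\alpha\big)=2\Delta_lu^-/c_0,
\]
up to measures of total variation at most $Ce_l+o(1)$. Here we used that $v/c+q=(v+\phi)/c_0$ to first order in $u$. Multiplying by $\kappa c_0/2$ and integrating by parts, we get
\[
\Big|\int_Z\kappa\,\Delta_lu^-\d\xi\Big|\le C\sup_Z|Y_l|+Ce_l+o(1)\le C\delta(\tilde t_l-t_l)+Ce_l+o(1).
\]
We integrate \eqref{eq:width} and use $w_l(\zeta-\ell)\ge0$ to conclude that
\begin{align} \label{eq:mean}
-\int_Z\kappa\,\Delta_lu^+\d\xi\le C(\tilde t_l-t_l)+Ce_l+o(1).
\end{align}

As a third step, we pass from the mean over $Z$ to the endpoint. By \eqref{eq:transport}, Lemma~\ref{lm:incr}, \eqref{eq:vertical} and $n\nu\to0$,
\[
\sum_l\big|\Delta_lu^+(\xi)-\big(f(\tilde t_l)-f(t_l)\big)\big|\le C\big(\Gamma(\zeta)+\eps\big)N_k+o(1)
\]
for almost every $\xi\in Z$. Since $\int_Z\kappa\d\xi\ge\ell/C$, this estimate, \eqref{eq:mean} and \eqref{eq:el} prove \eqref{eq:oleinik}.

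Along a partition, the sum of the absolute increments of $f$ is at most twice the sum of its decreases plus $2\sup|f|$. So \eqref{eq:oleinik} with $2k$ intervals implies \eqref{eq:spread1}. For \eqref{eq:spread2}, let $t\in[3,7]$ and $0<\tau\le1$. We use \eqref{eq:oleinik} with $k=1$ to bound $f(t)$ from above by the mean of $f$ over $[t,t+\tau]$, and from below by its mean over $[t-\tau,t]$. With Lemma~\ref{lm:energy}(ii) this gives
\[
|f(t)|\le C(\cE/\tau)^{1/2}+C\tau/\ell+C\big(\Gamma(\zeta)+\eps\big)\delta+o(1).
\]
It remains to take $\tau=\cE^{1/3}$.
\end{proof}

We can now show that one time step contracts large variations, and that it contracts the amplitude up to a term controlled by the energy.

\begin{lm} \label{lm:step}
There are $\eta>0$ and $K,V_*>1$, and for each $V\ge V_*$ there is $\delta_*(V)>0$, with the following property. If $b-a\ge1$ and \eqref{eq:standing} holds with $\delta\le\delta_*(V)$, then \eqref{eq:T}, \eqref{eq:bc} has an entropy solution on $[0,7]$ with initial value $(\theta_0,u_0)$ such that:
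\begin{itemize}
\item[(i)] for all $t$, one has $\norm{u(t)}_\infty\le K\delta$, $\Var^1(u(t))\le KV$ and
\[
\norm{\theta(t)-\theta_0}_\infty+\Var^1(\theta(t)-\theta_0)\le K\delta V^2;
\]
\item[(ii)] $\Var^1(u(7))\le V/3$ and $\norm{u(7)}_\infty\le\delta/2+K\cE^{1/3}$;
\item[(iii)] $E(7)\le(1-1/K)E(0)$ if $\mu>0$ and $b-a=1$.
\end{itemize}
The numbers $\eta,K,V_*$ and the function $\delta_*$ depend only on $\Theta,\rho,\alpha,W,\mu,B,\chi$.
\end{lm}

\begin{proof}
For $u_0=0$ we take the stationary solution. Otherwise, by \eqref{eq:horizontal}, Lipschitz continuity in time and Helly's theorem, a subsequence of the approximations converges in $C([0,7],L^1)$, and almost everywhere at $t=7$. By Lemma~\ref{lm:energy}(i) the limit is an entropy solution. Assertion (i) follows from Lemma~\ref{lm:apriori} and \eqref{eq:horizontal}, and (iii) follows from Lemma~\ref{lm:energy}(iii).

For (ii) we return to the approximations. Fix $I=(z,z+1)\subset(a,b)$. If $z>a+1$, choose a point $\zeta_*\in(z-1,z)$ that is not a node and has $\Gamma(\zeta_*)\le C\ell$. This is possible because $\int_{z-1}^z\Gamma\d\zeta\le C\ell$. If $z\le a+1$, put $\zeta_*:=a$. The backward $+$characteristics from $\{7\}\times I$ reach $\zeta_*$ at times $t\ge5$, and they keep their order. By \eqref{eq:transport} and Lemma~\ref{lm:incr},
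\[
\osc_k(u^+(7);I)\le\osc_k\big(u^+(\cdot,\zeta_*);[5,7]\big)+C\sum_{\zeta_*<\zeta_i<z+1}\beta_i\osc_k(\iota_i;[4,7])+C\eps V+o(1).
\]
If $\zeta_*=a$, then $u^+(\cdot,\zeta_*)=j_0$, and Lemma~\ref{lm:incr}(i) turns the first term into one more term of the sum. Lemma~\ref{lm:spread} now applies to every term. With \eqref{eq:pairs} and $\vartheta:=\ell+\chi(3\ell)+\eta+\eps$, we obtain
\[
\osc_k(u^+(7);I)\le C/\ell+C\vartheta V+o(1).
\]
In the same way, \eqref{eq:transport}, \eqref{eq:R}, the first bound of Lemma~\ref{lm:incr}(i) and \eqref{eq:spread2} give
\[
\sup_I|u^+(7)|\le C\cE^{1/3}/\ell+C\vartheta\delta+o(1).
\]
The same estimates hold for $u^-$. Letting first $n\to\infty$ and then $k\to\infty$, we find for the limit solution
\[
\Var^1(u(7))\le C_3/\ell+C_3\vartheta V, \qquad \norm{u(7)}_\infty\le C_3\cE^{1/3}/\ell+C_3\vartheta\delta,
\]
where $C_3$ is independent of $\ell,\eta,V,\delta$. Choose $\ell$, $\eta\le\eta_0$ and $\eps_1\le\eps_0$ so small that $C_3\vartheta\le1/6$ whenever $\eps\le\eps_1$. Then (ii) holds with $V_*:=1+6C_3/\ell$, $\delta_*(V):=\eps_1V^{-3}$ and $K\ge C_3/\ell$.
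\end{proof}

For the mechanical model we apply this lemma on a sequence of growing scales. This removes any assumption on the variation of the data.

\begin{thm} \label{thm:mech}
Assume \eqref{eq:hyp}, and let $\theta_0\in BV([a,b],\Theta)$ and $\mu\ge0$. Then there are $\eps_*,C>0$ and $\omega\ge0$, with $\omega>0$ if $\mu>0$, such that the following holds. For every $x_0\in L^\infty([a,b],\R^2)$ with $\norm{x_0}_\infty\le\eps_*$, the system \eqref{eq:M}, \eqref{eq:bc} has a global entropy solution with $x(0)=x_0$ that satisfies, for all $t>0$,
\[
\norm{x(t)}_2\le C\e^{-\omega t}\norm{x_0}_2, \quad \norm{x(t)}_\infty\le C\e^{-\omega t}\norm{x_0}_\infty^{2/3}, \quad \Var(x(t))\le C(1+1/t).
\]
\end{thm}

\begin{proof}
The equations are invariant under dilations of $(t,\zeta)$, so we may assume $b-a=1$. Put $B:=\Var(\theta_0)+2$ and $\chi:=\chi_{\theta_0}$. For $\tau\le1$ the magnified medium $\theta_0(\tau\,\cdot)$ satisfies the first two conditions of \eqref{eq:standing}. So Lemma~\ref{lm:step} can be used at every scale $\tau\le1$ with the same constants. In each use we append the dummy component $Q$ with initial value $0$.

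As a first step, let $u_0$ be Lipschitz. Choose $N\ge0$ with $\Var^{2^{-N}}(u_0)\le V_*$, and put
\[
\tau_k:=\min\{1,2^{k-N}\}, \qquad t_0:=0, \qquad t_{k+1}:=t_k+7\tau_k.
\]
Suppose that the solution has been constructed up to $t_k$, with $\Var^{\tau_k}(u(t_k))\le V_*$ and $\delta_k:=\norm{u(t_k)}_\infty\le\delta_*(V_*)$. Lemma~\ref{lm:step} at scale $\tau_k$ continues it to $t_{k+1}$. Since $\Var^{2\tau}\le3\Var^\tau$, we get $\Var^{\tau_{k+1}}(u(t_{k+1}))\le V_*$. We also get
\begin{align} \label{eq:recursion}
\delta_{k+1}\le\delta_k/2+K\cE_k^{1/3}, \qquad \cE_k:=\sup_{|I|=\tau_k}\frac1{\tau_k}\int_{I\cap[a,b]}|u(t_k)|^2\d\zeta.
\end{align}
For $k\le N$ we have $t_k\le7\tau_k$, so $\cE_k\le C\delta_0^2$ by \eqref{eq:fsp}. For $k\ge N$ we have $\cE_k\le CE(t_k)\le C\delta_0^2$. Hence $\delta_{k+1}\le C\delta_0^{2/3}$, with $C$ independent of $k$ and $N$. This is below $\delta_*(V_*)$ if $\eps_*$ is small, so the solution is global.

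On $[t_k,t_{k+1}]$ we have $\norm{u(t)}_\infty\le K\delta_k$ and $\Var(u(t))\le C/\tau_k\le C(1+1/t)$. Since $x$ is a smooth function of $(\theta_0,u)$ and $|x|$ is comparable to $|u|$, the three estimates hold with $\omega=0$. If $\mu>0$, then $E(t_{k+1})\le(1-1/K)E(t_k)$ for $k\ge N$, where $t_N\le7$. So the energy decays exponentially. By \eqref{eq:recursion}, $\delta_k\le C\e^{-\omega t_k}\delta_0^{2/3}$ for some $\omega>0$.

As a second step, let $x_0$ be general. Mollifying $u_0$ gives Lipschitz data with no larger supremum norm that converge in $L^2$. The corresponding solutions satisfy the three estimates uniformly. By the equations they are uniformly Lipschitz in time with values in $L^1$, away from $t=0$. So a subsequence converges in $L^1$, locally uniformly in $t>0$. The limit satisfies \eqref{eq:M}, \eqref{eq:bc} and the estimates, and its energy is at most that of $x_0$. The equations also give $x(t)\to x_0$ weakly as $t\to0$. By uniform convexity of $\cH$, this convergence is strong in $L^2$.
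\end{proof}

In the thermal model every time step alters the medium. Exponential decay makes these alterations summable.

\begin{thm} \label{thm:therm}
Assume \eqref{eq:hyp}, with $\rho$ independent of $Q$, and let $\theta_0\in BV([a,b],\Theta)$, $\mu>0$ and $V_0>0$. Then there are $\eps_*,C,\omega>0$ such that the following holds. For every $x_0$ with $\Var(x_0)\le V_0$ and $\norm{x_0}_\infty\le\eps_*$, the system \eqref{eq:T}, \eqref{eq:bc} has a global entropy solution with initial value $(\theta_0,x_0)$. It satisfies \eqref{eq:main} and $\Var(x(t))\le C$ for all $t\ge0$, and there is $Q_\infty$ of bounded variation with
\[
\norm{Q(t)-Q_\infty}_\infty+\Var(Q(t)-Q_\infty)\le C\e^{-\omega t}\norm{x_0}_\infty^{2/3}.
\]
\end{thm}

\begin{proof}
Again let $b-a=1$. We use Lemma~\ref{lm:step} for a small compact convex neighbourhood $\Theta'$ of $\Theta$, with $B:=\Var(\theta_0)+3$ and $\chi:=\chi_{\theta_0}$. Decrease $\eta$ so that $\eta\le1$ and $\Theta'$ contains the closed $\eta$-neighbourhood of $\Theta$. The lemma then applies to every medium $\theta$ with
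\begin{align} \label{eq:drift}
\norm{\theta-\theta_0}_\infty+\Var(\theta-\theta_0)\le\eta.
\end{align}
Fix $V\ge V_*$ such that $\Var(u_0)\le V$ for all data under consideration. We apply the lemma on the successive intervals $[7k,7k+7]$. This is possible as long as $\delta_k:=\norm{u(7k)}_\infty\le\delta_*(V)$ and $\theta(7k)$ satisfies \eqref{eq:drift}, because the bound $\Var(u(7k))\le V$ reproduces itself. Parts (ii) and (iii) give
\[
E(7k)\le(1-1/K)^kE(0), \qquad \delta_k\le C\e^{-7\omega k}\delta_0^{2/3}
\]
for some $\omega>0$. By part (i), the left-hand side of \eqref{eq:drift} at time $7k$ is at most $KV^2\sum_{k'<k}\delta_{k'}\le C\delta_0^{2/3}$. For small $\eps_*$ both conditions therefore hold for all $k$. The estimates for $x$ follow from part (i), and the estimate for $Q$ follows by summing the tail of the same series.
\end{proof}

The constants in Lemma~\ref{lm:step} do not depend on the length of the interval. This gives a result on the line, where entropy solutions are defined as before but locally in $\zeta$.

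\begin{cor} \label{cor:line}
Assume \eqref{eq:hyp}, and let $\theta_0:\R\to\Theta$ be periodic and locally of bounded variation. If $A:=\norm{x_0}_\infty+\norm{x_0}_2$ is small enough, then \eqref{eq:M} has a global entropy solution on $\R$ with $x(0)=x_0$ and
\[
\norm{x(t)}_\infty\le CA^{2/3}, \qquad \Var^1(x(t))\le C(1+1/t) \qquad (t>0).
\]
\end{cor}

\begin{proof}
Take $\mu=0$ on $[-L,L]$, where $L$ is a large multiple of the period. Then $B$ and $\chi$ can be chosen independently of $L$. The first step in the proof of Theorem~\ref{thm:mech} applies to the mollified data on this interval, now with $\cE_k\le CA^2$. It gives the two bounds uniformly in $L$. We let $L\to\infty$ and remove the mollification as in the second step of that proof.
\end{proof}

\section{Some applications}

We illustrate the results with a composite rod and a column of gas.

\begin{ex}
Consider a rod whose longitudinal displacement $w$ satisfies
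\[
\rho(\zeta)\,\partial_t^2w=\partial_\zeta\sigma, \qquad \sigma=T(\zeta)\,\partial_\zeta w+N(\zeta)(\partial_\zeta w)^2.
\]
Assume that $\rho,T,N$ are of bounded variation and bounded below by positive constants. The rod is clamped at $a$, and at $b$ we apply the force $\sigma=-\mu\,\partial_tw$ with $\mu>0$. Put $x:=(\rho\,\partial_tw,\partial_\zeta w)$, $\theta:=(\rho,T,N)$ and $W:=Tq^2/2+Nq^3/3$. Then \eqref{eq:hyp} holds on a box $\Theta\subset(0,\infty)^3$ containing the range of $\theta$. By Theorem~\ref{thm:mech}, all initial velocities and strains that are small enough in $L^\infty$ give rise to global entropy solutions that decay exponentially, both in energy and uniformly in space. The linearization of this system is the string treated in~\cite{Sc}.

Another admissible law is $\sigma=\exp(T(\zeta)\partial_\zeta w)-1$. With periodic, piecewise constant $\rho,T>0$, this is the laminate in which LeVeque and Yong~\cite{LeYo} observed solitary waves numerically. For data that are small in $L^2\cap L^\infty$, Corollary~\ref{cor:line} provides global bounded entropy solutions, whatever the contrast between the layers.~$\blacktriangleleft$
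\end{ex}

\begin{ex}
Consider an ideal gas with adiabatic exponent $\gamma>1$, specific volume $\tau$, velocity $v$, entropy $S$ and pressure $P=\e^S\tau^{-\gamma}$. In the mass coordinate $\zeta$, the full Euler equations read
\[
\partial_t\tau=\partial_\zeta v, \quad \partial_tv=-\partial_\zeta P, \quad \partial_t\Big(\frac{v^2}2+\frac{P\tau}{\gamma-1}\Big)=-\partial_\zeta(Pv), \quad \partial_tS\ge0.
\]
The gas is confined between a wall and a damped piston under an outer pressure $\bar P>0$:
\[
v(t,a)=0, \qquad P(t,b)=\bar P+\mu\,v(t,b), \qquad \mu>0.
\]
Let $\alpha:=(\e^S/\bar P)^{1/\gamma}$ be the specific volume at pressure $\bar P$. Put $\rho:=1$ and
\[
\theta=Q:=\frac{\gamma\bar P\alpha}{\gamma-1}, \qquad q:=\tau-\alpha, \qquad W:=\bar P\int_0^q\big(1-(1+y/\alpha)^{-\gamma}\big)\d y.
\]
Then $\sigma=\bar P-P$ and $W+Q=P\tau/(\gamma-1)+\bar P\tau$, and $Q$ is an increasing function of $S$. So the problem takes the form \eqref{eq:T}, \eqref{eq:bc}. Condition \eqref{eq:hyp} holds on every compact interval $\Theta\subset(0,\infty)$.

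Now let $S_0\in BV([a,b],\R)$ and $V_0>0$ be arbitrary. Suppose that $(v_0,P_0-\bar P)$ has variation at most $V_0$ and sufficiently small supremum norm. By Theorem~\ref{thm:therm} there is a global entropy solution of uniformly bounded variation. Along it $v\to0$ and $P\to\bar P$, uniformly in $\zeta$ and exponentially in $t$, and the entropy converges exponentially to a profile of bounded variation. The initial density and temperature may have infinitely many jumps and arbitrarily large variation. The damping is needed here to sum the changes of the entropy profile, and we make no claim about the Euler equations with $\mu=0$.~$\blacktriangleleft$
\end{ex}

\end{document}
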